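# Quadratic Growth of the Kernel Characterizes Convergence of the Regularized Bundle Interior Proximal Method

Claude

*Autonomous unpublished manuscript*

We study the bundle interior proximal method for minimizing a finite convex function on the nonnegative orthant. Its distance is built on $\mu h(t)+\frac\nu2(t-1)^2$, where $h$ is a barrier kernel and $\mu,\nu>0$. The known convergence theorem requires two-sided bounds on $h'$ and the inequality $\nu\ge\mu h''(1)$. First we replace all of these by the single condition $h(t)=O(t^2)$ at infinity. The values then tend to the infimum when the stepsizes are not summable. If the stepsizes are also bounded and a minimizer exists, the serious iterates have finite length and converge to a minimizer. Then we show that the condition is necessary. For every kernel violating it, suitable bounded nonsummable stepsizes and admissible models lead the method to a nonoptimal point of a polyhedral problem in two variables.

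## 1. Introduction

We are concerned with the problem

$$(\mathrm P)\quad\begin{cases}\text{minimize } f(x)\\ \text{subject to } x\in\mathbb R^p_+,\end{cases}$$

where $f:\mathbb R^p\to\mathbb R$ is convex and possibly nondifferentiable. Auslender, Teboulle and Ben-Tiba [3] studied the interior proximal scheme

$$x^{k+1}=\arg\min\Big\{f(x)+\frac1{\lambda_k}d_\varphi(x,x^k):x\in\mathbb R^p_{++}\Big\},\tag{1}$$

with stepsizes $\lambda_k>0$ and the second order homogeneous distance

$$d_\varphi(x,y)=\sum_{j=1}^p y_j^2\,\varphi\Big(\frac{x_j}{y_j}\Big),\qquad \varphi(t)=\mu h(t)+\frac\nu2(t-1)^2 .\tag{2}$$

The kernel $h$ keeps the iterates positive. Van, Nguyen and Strodiot [11] made the scheme implementable by replacing $f$ with bundle models. Their main result ([11], Theorem 3.5) gives convergence of the values when $\sum\lambda_k=+\infty$, and convergence of the iterates when, in addition, $\{\lambda_k\}$ is bounded and (P) has a solution. As in [3], it is assumed that

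$$h''(1)\Big(1-\frac1t\Big)\le h'(t)\le h''(1)(t-1)\quad\forall t>0,\tag{3}$$

and that $\nu\ge\mu h''(1)$. These assumptions yield a Fejér type inequality for the Euclidean distance to a solution.

Related convergence theorems rest on inequalities of the same kind. This is the case for the logarithmic-quadratic $\varepsilon$-subgradient and bundle methods of [1], the proximal distances of [2], and the double regularizations of Silva and Eckstein [8]. Closest to our hypothesis is the work of Silva, Eckstein and Humes [9]. Under a one-sided linear bound on the derivative of the distance near the boundary, they obtain optimality of the limit points of a proximal method.

Finite length is known for Euclidean steepest descent curves and proximal sequences, through the theory of self-contracted curves [7, 5]. Xu, Li and Pong [12] recently proved it for Euclidean bundle methods under the Kurdyka–Łojasiewicz property.

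Here we determine the kernels for which the theorem of [11] is true. For arbitrary $\mu,\nu>0$, it holds if and only if

$$\limsup_{t\to+\infty}\frac{h(t)}{t^2}<+\infty.\tag{4}$$

Thus neither inequality in (3) is needed, and the strength of the barrier at the origin plays no role. Under (4), with bounded stepsizes and a nonempty solution set, we also obtain finite length. The solution set may be unbounded, and nothing beyond convexity is required of $f$. To our knowledge, both the convergence of the whole sequence under (4) and the necessity of (4) are new. Since the Fejér inequality is no longer available, we first estimate the length of the trajectory and then deduce its boundedness.

Section 2 describes the kernels. Section 3 recalls the bundle method and proves its convergence under (4). Section 4 shows that (4) is necessary, even for the convergence of the iterates of the exact scheme (1).

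## 2. Interior Proximal Distances

As in [3, 11], let $\Phi$ be the class of closed proper convex functions $h:\mathbb R\to\mathbb R\cup\{+\infty\}$ such that

(i) $(0,+\infty)\subseteq\operatorname{dom}h\subseteq[0,+\infty)$;

(ii) $h$ is strictly convex on its domain and of class $C^2$ on $(0,+\infty)$;

(iii) $h'(t)\to-\infty$ as $t\to0^+$;

(iv) $h(1)=h'(1)=0$ and $h''(1)>0$.

Throughout, $\varphi$ is given by (2) with $h\in\Phi$ and $\mu,\nu>0$. For $a,b>0$ we put $\psi(b,a)=a\varphi'(b/a)$. The function $d_\varphi(\cdot,y)$ is strongly convex with modulus $\nu$, and its gradient at $x\in\mathbb R^p_{++}$ is

$$\Psi(x,y)=\big(\psi(x_1,y_1),\dots,\psi(x_p,y_p)\big).$$

Let $\Phi_0$ and $\Phi_Q$ be the subclasses of $\Phi$ defined by (3) and (4), respectively. Integrating the upper bound in (3) gives $\Phi_0\subseteq\Phi_Q$. Consider for instance

$$\begin{aligned}h_1(t)&=t-1-\log t, & h_2(t)&=t+1/t-2,\\ h_3(t)&=h_1(t)+h_2(t)^2,\qquad & h_4(t)&=h_1(t)+(t-1)^4.\end{aligned}$$

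Then $h_1\in\Phi_0$. The kernels $h_2$ and $h_3$ belong to $\Phi_Q$, although $h_2$ violates the first inequality in (3) and $h_3$ violates both. Finally, $h_4\in\Phi\setminus\Phi_Q$.

**Lemma 2.1.** *Let $\kappa_0=\max\{\varphi''(t):1/2\le t\le2\}$, so that $\kappa_0\ge\nu$.*

*(a) For each $a>0$, $\psi(\cdot,a)$ is an increasing bijection from $(0,+\infty)$ onto $\mathbb R$ which vanishes at $a$. Moreover $|\psi(b,a)|\ge\nu|b-a|$ for all $b>0$, and $|\psi(b,a)|\le\kappa_0|b-a|$ when $a/2\le b\le 2a$.*

*(b) If $h\in\Phi_Q$, there is $\kappa\ge1$ such that $|\psi(b,a)|\le\kappa|b-a|$ whenever $b\ge a/2$.*

*(c) If $h\notin\Phi_Q$, then for all $b,u>0$ there is $a\in(0,b)$ such that $\psi(b,a)=u$.*

**Proof.** Part (a) follows from $\varphi'(1)=0$, $\varphi''\ge\nu$ and (iii). For (b), it remains to treat $t=b/a\ge2$, where convexity gives $\varphi'(t)\le\varphi(2t)/t=O(t)$.

For (c), note that $\varphi(t)\le t\varphi'(t)$ for $t\ge1$. Hence $\psi(b,b/t)=b\varphi'(t)/t$ is unbounded above on $[1,+\infty)$. It is continuous and vanishes at $t=1$, so it takes the value $u$. □

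**Remark 2.2.** Suppose that the upper bound in (3) fails at some $t$. Fix $y>0$ and let $b=ta$ with $a\to0^+$. Then $[\psi(b,a)-\varphi''(1)(b-a)](y-b)$ is positive and of the order of $|b-a|$. This is the error term in the Euclidean Fejér inequality. Square summability of the steps therefore does not control it.

## 3. Convergence of the Bundle Interior Proximal Method

We first recall the algorithm of [11]. An oracle returns one subgradient $s(y)\in\partial f(y)$ at each point $y$.

**Bundle Interior Proximal Algorithm**

The data are $\sigma\in(0,1)$, positive numbers $\lambda_k$ and $x^0\in\mathbb R^p_{++}$. Start with $k=0$ and $i=1$.

**Step 1.** Select a convex model $\widehat f^i:\mathbb R^p\to\mathbb R$ and compute the minimizer $y^i$ of $\widehat f^i+\lambda_k^{-1}d_\varphi(\cdot,x^k)$ on $\mathbb R^p_{++}$.

**Step 2.** If

$$f(y^i)\le(1-\sigma)f(x^k)+\sigma\widehat f^i(y^i),\tag{5}$$

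put $x^{k+1}=y^i$ and replace $k$ by $k+1$ (serious step). Otherwise keep $x^k$ (null step).

**Step 3.** Replace $i$ by $i+1$ and return to Step 1.

By strong convexity and (iii), the point $y^i$ exists and is unique. It is characterized by

$$\gamma^i:=-\lambda_k^{-1}\Psi(y^i,x^k)\in\partial\widehat f^i(y^i).$$

Let $l^i(y)=\widehat f^i(y^i)+\langle\gamma^i,y-y^i\rangle$. The models are always subject to the conditions of [4, 11]:

(A1) $\widehat f^i\le f$ for every $i$;

(A2) after a null step, $\widehat f^{i+1}\ge\max\{l^i,\ f(y^i)+\langle s(y^i),\cdot-y^i\rangle\}$.

With $\widehat f^i=f$, every step is serious and we recover (1).

Null steps are handled by the argument of [4, 11]. We include it to show that it applies to every $h\in\Phi$.

**Proposition 3.1.** *If only null steps are made from $x^k$, then $x^k$ solves* (P).

**Proof.** Let $m_i\le f(x^k)$ be the optimal value of the subproblem. The point $y^i$ also minimizes $l^i+\lambda_k^{-1}d_\varphi(\cdot,x^k)$. So (A2) gives, for all $y\in\mathbb R^p_{++}$,

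$$\widehat f^{i+1}(y)+\lambda_k^{-1}d_\varphi(y,x^k)\ge m_i+\frac\nu{2\lambda_k}\|y-y^i\|^2 .$$

Taking $y=y^{i+1}$ shows that $\{m_i\}$ is nondecreasing and that $y^{i+1}-y^i\to0$. Taking $y=x^k$ shows that $\{y^i\}$ is bounded. As $f$ is Lipschitz on bounded sets,

$$0\le f(y^{i+1})-\widehat f^{i+1}(y^{i+1})\le f(y^{i+1})-f(y^i)-\langle s(y^i),y^{i+1}-y^i\rangle\to0 .$$

Since (5) fails and $m_i\le f(x^k)$, we have

$$\frac{f(y^i)-\widehat f^i(y^i)}{1-\sigma}>f(x^k)-\widehat f^i(y^i)\ge\frac\nu{2\lambda_k}\|y^i-x^k\|^2 .$$

Hence $y^i\to x^k$, $\widehat f^i(y^i)\to f(x^k)$ and $\gamma^i\to0$. Passing to the limit in $l^i\le f$ gives $f(x^k)\le f(y)$ for all $y$. □

Multiplying $\mu$, $\nu$ and all the $\lambda_k$ by the same positive number does not change the algorithm. For the rest of this section we may therefore assume that $\varphi''(1)=1$, and so $\nu\le1$. For a serious step, put

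$$\Delta^k=x^{k+1}-x^k,\qquad\delta_k=\frac{f(x^k)-f(x^{k+1})}\sigma,$$

and define $u^k\in\mathbb R^p$ by

$$u^k_j=\begin{cases}\psi(x^{k+1}_j,x^k_j)&\text{if }x_j^{k+1}\ge x_j^k/2,\\0&\text{otherwise.}\end{cases}$$

**Lemma 3.2.** *Let $h\in\Phi_Q$. Then*

$$\nu\|\Delta^k\|^2\le\lambda_k\delta_k,\qquad\|u^k\|\le\kappa\|\Delta^k\|,\tag{6}$$

$$\langle u^k,y-x^{k+1}\rangle\ge\lambda_k\,[f(x^k)-f(y)-2\delta_k]\quad\forall y\in\mathbb R^p_+ .\tag{7}$$

*Moreover, for each $\eta>0$ there is $\theta\in(0,1/2]$ such that, for all $j$ and $k$,*

$$|\Delta^k_j|\le\theta x^k_j\ \Longrightarrow\ |u^k_j-\Delta^k_j|\le\eta|\Delta^k_j| .\tag{8}$$

**Proof.** Write $\Psi^k=\Psi(x^{k+1},x^k)$. By (5), the value of the model at $x^{k+1}$ is at least $f(x^k)-\delta_k$. So $l^i\le f$ yields

$$\langle\Psi^k,y-x^{k+1}\rangle\ge\lambda_k[f(x^k)-f(y)-\delta_k].$$

For $y=x^k$ we get $\langle\Psi^k,\Delta^k\rangle\le\lambda_k\delta_k$, and (6) follows from Lemma 2.1.

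If $x_j^{k+1}<x_j^k/2$ and $y_j\ge0$, then

$$\Psi^k_j(y_j-x_j^{k+1})\le|\Psi^k_j|\,x_j^{k+1}\le\Psi^k_j\Delta^k_j .$$

All the products $\Psi_j^k\Delta_j^k$ are nonnegative, so these coordinates contribute at most $\lambda_k\delta_k$ in total. This proves (7). Finally, (8) holds because $\varphi'(t)/(t-1)\to1$ as $t\to1$. □

The next result is purely geometric. It bounds the length of a sequence whose steps do not move appreciably away from distant later points at which the steps are small. The ideas of sorting directions into small patches of the sphere and of arguing by induction on a dimension come from Stepanov and Teplitskaya [10]. Their theorem does not apply here, because our sequences need not be self-contracted.

**Proposition 3.3.** *Let $C\ge1$, let $K_0\supseteq\dots\supseteq K_{N+1}$ be nonempty closed convex subsets of $\mathbb R^p$, and let $X_i\in K_i$ for $0\le i\le N$. For $0\le i<N$, put $D_i=X_{i+1}-X_i$ and let $z_i\in K_i$, $\rho_i>0$ and $e_i\ge0$. Suppose that, for all $0\le i,l<N$,*

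(G1) $\|D_i\|\le\rho_i$ *and* $\|z_i-X_i\|\le\rho_i$;

(G2) $\rho_i\le C\,[\operatorname{dist}(z_i,K_{i+2})+e_i]$;

(G3) $\langle D_i,y-X_i\rangle\ge-C\rho_i\,(\rho_i+\rho_l+\|y-X_l\|)-e_i\|y-X_i\|$ *for all* $y\in K_{i+1}$.

*Then, with a constant $C'$ depending only on $C$ and $p$,*

$$\sum_{i<N}\rho_i\le C'\Big[\max_{i<N}\operatorname{dist}(z_i,K_{N+1})+\sum_{i<N}e_i\Big].$$

**Proof.** Let $W=[s,t)$ be a nonempty interval of integers contained in $[0,N)$, and let $E$ be a subspace with orthogonal projector $\Pi_E$. Put

$$\rho(W)=\sum_{i\in W}\rho_i,\qquad\pi(W)=\max_{i\in W}\operatorname{dist}(z_i,K_{t+1}),$$

$$P_E(W)=\sum_{i\in W}(e_i+\|\Pi_ED_i\|),\qquad Q_E(W)=\pi(W)+P_E(W).$$

These quantities do not decrease when $W$ is enlarged. By (G2),

$$\rho_i\le C\,Q_E(W)\quad\forall i\in W.\tag{9}$$

We shall find constants $C_m\ge1$, depending only on $C$ and $p$, such that

$$\rho(W)\le C_m\,Q_E(W)\quad\text{for all }W\text{ and all }E\text{ of codimension }m.\tag{10}$$

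The proposition is the case $m=p$. The proof has three steps.

**(i) A summation principle.** Let $M\ge1$. Suppose that $W$ is divided into consecutive intervals $W_a=[s_a,s_{a+1})$ such that, with $r_a=\rho(W_a)$,

$$r_a\le M\,Q_E(W_a),\tag{11}$$

$$\|X_{s_b}-X_{s_a}\|\le M\,[r_a+r_b+P_E([s_a,s_b))]\quad\text{for }a<b.\tag{12}$$

We claim that $\rho(W)\le M'Q_E(W)$, where $M'$ depends only on $M$ and $p$.

The intervals with $r_a\le2MP_E(W_a)$ contribute at most $2MP_E(W)$. For each remaining interval, (11) gives

$$r_a\le2M\pi(W_a)\le2M\pi(W).$$

Let $w_a$ be a point $z_i$, $i\in W_a$, at which $\pi(W_a)$ is attained. Projecting it onto $K_{s_{a+1}+1}$, we find a unit vector $n_a$ such that

$$\langle n_a,y-w_a\rangle\ge\frac{r_a}{2M}\quad\forall y\in K_{s_{a+1}+1}.$$

This applies to $y=w_b$ when $b\ge a+2$. Since $\|w_a-X_{s_a}\|\le r_a$, we also have

$$\|w_b-w_a\|\le2M\,[r_a+r_b+P_E([s_a,s_b))].\tag{13}$$

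Fix a finite $1/(16M^2)$-net of the unit sphere. Sort the remaining indices $a$ into classes according to their parity and to a net point $n$ nearest to $n_a$. If $a<b$ are successive members of a class, then

$$\langle n,w_b-w_a\rangle\ge\frac{r_a}{2M}-\frac1{8M}\,[r_a+r_b+P_E([s_a,s_b))].$$

Add these inequalities, and apply (13) to the first and last members of the class. The sum $\Sigma$ of the $r_a$ over the class then satisfies

$$\frac\Sigma{4M}\le2M\,[4M\pi(W)+P_E(W)]+\pi(W)+P_E(W)\le9M^2Q_E(W).$$

The number of classes depends only on $M$ and $p$, which proves the claim.

**(ii) A displacement bound.** For $W=[s,t)$ and $Q=Q_E(W)$, we have

$$\|X_t-X_s\|\le6C\sqrt{Q\,(Q+\rho(W))}.\tag{14}$$

Indeed, let $y$ be the projection of $z_s$ onto $K_{t+1}$. By (G1) and (9), $\|y-X_s\|\le2CQ$. For $i\in W$, condition (G3) with $l=s$ gives

$$\begin{aligned}\|y-X_{i+1}\|^2-\|y-X_i\|^2&=\|D_i\|^2-2\langle D_i,y-X_i\rangle\\&\le9C^2Q\rho_i+2e_i\,(2CQ+\rho(W)).\end{aligned}$$

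Summing, we obtain $\|y-X_t\|^2\le11C^2Q(Q+\rho(W))$, and (14) follows.

**(iii) Proof of (10).** If $m=0$, then $E=\mathbb R^p$ and $\|X_l-X_s\|\le P_E([s,l))$ for $s<l$. So (i) applies to the division of $W$ into singletons, with $M=C$.

Now let $m\ge1$ and assume (10) for $m-1$. Put $\alpha=1/(24CC_{m-1})$. We divide $W$ from left to right. If $s$ is the first index not yet used, call $l\in W$ *visible from* $s$ when $l>s$ and

$$\rho_l+P_E([s,l))\le\alpha\|X_l-X_s\|.$$

Let $R$ be the largest value of $\|X_l-X_s\|$ over the visible indices, with $R=0$ if there are none. The next piece $W'$ is the shortest nonempty interval starting at $s$ with $\rho(W')\ge\alpha R$. If $R>0$ and the visible index $l$ attains $R$, then $\rho([s,l))\ge R$. So $W'$ exists and is contained in $[s,l)$.

This division satisfies (12) for every $M\ge1/\alpha$. Indeed, if the first index of a later piece is visible from $s$, the distance in question is at most $R\le\rho(W')/\alpha$. Otherwise (12) follows from the definition of visibility.

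We now check (11) for $W'$. By (9), it is enough to bound $\rho(V)$ by a constant multiple of $Q:=Q_E(V)$, where $V$ is $W'$ without its last index. We may assume that $V\neq\emptyset$, so that $\rho(V)<\alpha R$.

Let $l$ be a visible index attaining $R$ and let $v=(X_l-X_s)/R$. Visibility gives $\rho_l\le\alpha R$ and $\|\Pi_Ev\|\le\alpha\le1/2$. For $i\in V$ we have $\rho_i\le\alpha R$ and $\|X_i-X_s\|\le\alpha R$. Hence (G3) with $y=X_l$ yields

$$\langle D_i,v\rangle\ge-3C\alpha\rho_i-2e_i .$$

Together with (14), applied to $V$, this gives

$$\sum_{i\in V}|\langle D_i,v\rangle|\le6C\sqrt{Q(Q+\rho(V))}+6C\alpha\rho(V)+4\sum_{i\in V}e_i .$$

The subspace $E'=E+\mathbb Rv$ has codimension $m-1$. Since $\|\Pi_Ev\|\le1/2$, every vector $D$ satisfies $\|\Pi_{E'}D\|\le2\|\Pi_ED\|+2|\langle D,v\rangle|$. By the induction hypothesis,

$$\rho(V)\le C_{m-1}Q_{E'}(V)\le21CC_{m-1}\sqrt{Q(Q+\rho(V))}+\tfrac12\rho(V).$$

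Considering separately the cases $\rho(V)\le Q$ and $\rho(V)>Q$, we get $\rho(V)\le2(42CC_{m-1})^2Q$. Thus (11) and (12) hold with $M$ depending only on $C$ and $C_{m-1}$, and (i) gives (10). □

We can now prove the convergence theorem.

**Theorem 3.4.** *Let $\varphi(t)=\mu h(t)+(\nu/2)(t-1)^2$ with $h\in\Phi_Q$ and arbitrary $\mu,\nu>0$. Let the models satisfy* (A1) *and* (A2), *and put $f^*=\inf_{\mathbb R^p_+}f$.*

*(1) If there are finitely many serious steps, the last point $x^k$ solves* (P).

*(2) If there are infinitely many serious steps and $\sum\lambda_k=+\infty$, then $f(x^k)\to f^*$.*

*(3) If, in the situation of (2), $\{\lambda_k\}$ is bounded and* (P) *has a solution, then*

$$\sum_{k=0}^{+\infty}\|x^{k+1}-x^k\|<+\infty,$$

*the sequence $\{x^k\}$ converges to a solution of* (P), *and $f(x^k)-f^*=o\big(1/\sum_{i\le k}\lambda_i\big)$.*

**Proof.** Part (1) is Proposition 3.1. We divide the rest into five assertions.

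**a. $f(x^k)\to f^*$.**

By (6), $\{f(x^k)\}$ is nonincreasing. If its limit exceeds $f^*$, then $\sum\delta_k<+\infty$, and there are $y\in\mathbb R^p_+$ and $\beta>0$ with $f(x^k)-f(y)\ge2\beta$ for all $k$. Choose $m$ such that $2\delta_k\le\beta$ for $k\ge m$ and such that $\omega=\nu^{-1}\sum_{k\ge m}\delta_k$ satisfies $\kappa\omega<\beta$.

Let $T=\sum_{k=m}^n\lambda_k$. By (6) and the Cauchy–Schwarz inequality, $\sum_{k=m}^n\|\Delta^k\|\le\sqrt{\omega T}$. Summing (7), we get

$$\beta T\le\kappa\sqrt{\omega T}\,\big(\|y-x^m\|+\sqrt{\omega T}\big).$$

This is impossible for large $T$, which proves (2).

From now on, $\lambda_k\le\bar\lambda$ and $\bar x$ is a solution. Put $F_k=f(x^k)-f^*$. If some $F_k$ vanishes, the sequence is eventually constant by (6). So we assume that $F_k>0$ for all $k$.

As in complexity analyses of bundle methods (see, e.g., [6]), we group the steps according to the size of $F_k$. Let

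$$S_n=\{y\in\mathbb R^p_+:f(y)-f^*\le4^{-n}F_0\},$$

and let $k_n$ be the first index with $x^{k_n}\in S_n$. Then $k_0=0$ and $k_n\to+\infty$. *Block* $n$ is the possibly empty set $B_n=\{k:k_n\le k<k_{n+1}\}$, and its length is $\ell_n=\sum_{k\in B_n}\|\Delta^k\|$. We have

$$F_k>4^{-n-1}F_0\quad\forall k\in B_n,\qquad\sum_{k\in B_n}\delta_k\le4^{-n}F_0/\sigma.\tag{15}$$

Let $\eta>0$, to be fixed in d., and take $\theta$ as in (8). Put

$$\Gamma^2=\frac{\bar\lambda F_0}\sigma\max\Big\{2,\frac1{\nu\theta^2}\Big\},\qquad\varepsilon_n=\eta\ell_n+2^{-n}\Gamma .$$

By (6) and (15),

$$2\sum_{k\in B_n}\lambda_k\delta_k\le\varepsilon_n^2,\qquad\|\Delta^k\|\le\theta\,2^{-n}\Gamma\quad\forall k\in B_n.\tag{16}$$

Call the coordinate $j$ *active* in block $n$ if $|\Delta^k_j|>\theta x^k_j$ for some $k\in B_n$. For such a $k$, (16) gives

$$x^k_j\le2^{-n}\Gamma\le\varepsilon_n.\tag{17}$$

For an interval of blocks $I=[s,t)$, let $\ell(I)$ and $\varepsilon(I)$ be the sums of the $\ell_n$ and of the $\varepsilon_n$ over $I$, and let

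$$H(I)=\max\{\operatorname{dist}(x^k,S_{t+1}):k_s\le k\le k_t\}.$$

This quantity does not decrease when $I$ is enlarged. A coordinate is active in $I$ if it is active in some block of $I$.

**b. $\ell_n\le c\,[H(\{n\})+\varepsilon_n]$, where $c=6\kappa/(\sigma\nu)$.**

Let $T_n=\sum_{k\in B_n}\lambda_k$. By (6) and (15), $\sigma\nu\ell_n^2\le4^{-n}F_0T_n$. For each $k\in B_n$, apply (7) with $y$ equal to the projection of $x^{k+1}$ onto $S_{n+2}$. Summing and using (15) and (16), we find

$$\tfrac3{16}\,\sigma\nu\,\ell_n^2\le\tfrac3{16}\,4^{-n}F_0T_n\le\kappa\ell_nH(\{n\})+\varepsilon_n^2 .$$

If $\ell_n\ge\varepsilon_n$, the assertion follows on dividing by $\ell_n$. Otherwise it holds because $c\ge1$.

**c. There are constants $1\le c_0\le\dots\le c_p$, depending only on $p,\kappa,\nu,\sigma$, such that**

$$\ell(I)\le c_a\,[H(I)+\varepsilon(I)]\tag{18}$$

**whenever at most $a$ coordinates are active in $I$.**

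We use induction on $a$, with $c_{-1}=0$. We may suppose that the set $A$ of coordinates active in $I$ has exactly $a$ elements.

Divide $I$ from left to right into *rounds* $I_i=[n_i,n_{i+1})$, $0\le i<N$, and a remainder. Each round is the shortest nonempty interval starting at $n_i$ in which all the coordinates of $A$ are active. The remainder is empty or has fewer than $a$ active coordinates, so the induction hypothesis bounds its length. When $a=0$, the rounds are the single blocks and there is no remainder.

We apply Proposition 3.3 with

$$K_i=S_{n_i},\quad X_i=x^{k_{n_i}}\quad(i\le N),\qquad K_{N+1}=S_{n_N+1},$$

$$e_i=\varepsilon(I_i),\qquad\rho_i=\ell(I_i)+\varepsilon(I_i)\qquad(i<N),$$

and with $z_i$ an iterate at which $H(I_i)$ is attained. Condition (G1) is clear.

A round without its last block is empty or has fewer than $a$ active coordinates. So b. and the induction hypothesis give

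$$\rho_i\le(c_{a-1}+c+1)\,[H(I_i)+e_i].$$

Since $K_{i+2}\subseteq S_{n_{i+1}+1}$, we have $H(I_i)\le\operatorname{dist}(z_i,K_{i+2})$. Thus (G2) holds.

To verify (G3), let $y\in K_{i+1}$ and let $U_i$ be the sum of the $u^k$ over the steps of round $i$. By (7), (15) and (16), the sum of the terms $\langle u^k,y-x^{k+1}\rangle$ over these steps is at least $-e_i^2\ge-\rho_i^2$. As $\|x^{k+1}-X_i\|\le\rho_i$, it follows that

$$\langle U_i,y-X_i\rangle\ge-(1+\kappa)\rho_i^2.\tag{19}$$

Denote by $v_A$ and $v_{A^c}$ the parts of a vector $v$ on $A$ and outside $A$. By (6) and (8),

$$\|(U_i-D_i)_A\|\le(1+\kappa)\rho_i,\qquad\|(U_i-D_i)_{A^c}\|\le\eta\,\ell(I_i)\le e_i.\tag{20}$$

Each $j\in A$ is active in each round, so (17) gives $0\le(X_l)_j\le\rho_l$ for all $l<N$. Therefore

$$\|(y-X_i)_A\|\le\|y-X_l\|+\sqrt p\,(\rho_i+\rho_l).\tag{21}$$

Inequalities (19)–(21) give (G3) with the constant $(1+\kappa)(1+\sqrt p)$.

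Finally, $\operatorname{dist}(z_i,K_{N+1})\le H(I)$. Proposition 3.3 thus bounds the total length of the rounds by a constant multiple of $H(I)+\varepsilon(I)$. Adding the remainder proves (18). None of the constants used depends on $\eta$.

**d. $\{x^k\}$ is bounded and has finite length.**

Fix $\eta=1/(8c_p)$. Let $L_t=\sum_{n<t}\ell_n$ and $R_t=\max_{k\le k_t}\|x^k-\bar x\|$. Since $\bar x$ belongs to every $S_n$, (18) gives $L_t\le c_p(R_t+\eta L_t+2\Gamma)$. Hence

$$L_t\le2c_p(R_t+2\Gamma).\tag{22}$$

Let $k<k_t$. By (7) with $y=\bar x$,

$$\begin{aligned}\|x^{k+1}-\bar x\|^2-\|x^k-\bar x\|^2&\le2\langle\Delta^k,x^{k+1}-\bar x\rangle\\&\le4\lambda_k\delta_k+2\langle\Delta^k-u^k,x^{k+1}-\bar x\rangle .\end{aligned}$$

In the last scalar product, the coordinates with $|\Delta_j^k|\le\theta x_j^k$ contribute at most $\eta R_t\|\Delta^k\|$. The others satisfy $x^{k+1}_j\le2\Gamma$, by (16) and (17). They contribute at most $\Gamma'\|\Delta^k\|$, where $\Gamma'=(1+\kappa)(2\sqrt p\,\Gamma+\|\bar x\|)$.

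Summing up to an index at which $R_t$ is attained, and using (22), we get

$$R_t^2\le\|x^0-\bar x\|^2+2\Gamma^2+4c_p(R_t+2\Gamma)(\eta R_t+\Gamma').$$

The coefficient of $R_t^2$ on the right is $1/2$. So $\{R_t\}$ is bounded, and by (22) so is $\{L_t\}$.

**e. Convergence and rate.**

By d., $\{x^k\}$ converges, and by a. its limit solves (P). From (7),

$$\lambda_kF_k\le\kappa\|\Delta^k\|\,\|x^{k+1}-\bar x\|+2\bar\lambda\delta_k,$$

so $\sum\lambda_kF_k<+\infty$. For $k>m$, the monotonicity of $\{F_k\}$ gives

$$F_k\sum_{i\le k}\lambda_i\le F_k\sum_{i\le m}\lambda_i+\sum_{i>m}\lambda_iF_i .$$

Letting $k\to+\infty$ and then $m\to+\infty$ completes the proof. □

## 4. Counterexamples

When (4) fails, Lemma 2.1(c) shows that a coordinate close to zero can remain arbitrarily small after a step in which the model decreases steeply along that coordinate. We first use this to make the method stall.

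**Proposition 4.1.** *Let $h\in\Phi\setminus\Phi_Q$, $\mu,\nu>0$, $\sigma\in(0,1)$, and*

$$f(x)=\max\{-x_1,\ x_1+x_2-1\},\qquad x\in\mathbb R^2 .$$

*There are a starting point, bounded stepsizes with $\sum\lambda_k=+\infty$, and affine models satisfying* (A1), *for which every step is serious and $x^k\to(0,1)$. Thus $f(x^k)\to0$, whereas $f^*=f(1/2,0)=-1/2$.*

**Proof.** We use the minorants

$$g_\alpha(x)=-(1-\alpha)x_1+\alpha(x_1+x_2-1),\qquad0\le\alpha\le1.$$

Put $\varepsilon=\nu/(2\kappa_0)\le1/2$. Given $0<r\le1$, let $r'=(1-\sigma)r/6$. We construct finitely many serious steps leading from $(\varepsilon r,1+r)$ to $(\varepsilon r',1+r')$.

By Lemma 2.1(c), there is $a\in(0,\varepsilon r')$ with $\psi(\varepsilon r',a)=1$. Choose a finite decreasing sequence of first coordinates from $\varepsilon r$ to $a$, with successive ratios in $[1/2,1)$. It is produced by the model $g_1$ with the stepsizes $\lambda_k=-\psi(x_1^{k+1},x_1^k)$.

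By Lemma 2.1(a), these stepsizes add up to at most $\kappa_0\varepsilon r=\nu r/2$, and the second coordinate decreases by at most $r/2$ in total. So $f=g_1$ at all these points and $f$ decreases, which gives (5). We arrive at a point $(a,1+\tilde r)$ with $r/2\le\tilde r\le r$.

Now let $m=-\psi(1+r',1+\tilde r)\in(0,\kappa_0]$. Take $\lambda_k=1+2m$ and the model $g_\alpha$ with $\alpha=m/\lambda_k$. Since $-\lambda_k\nabla g_\alpha=(1,-m)$, the trial point is $y=(\varepsilon r',1+r')$. We have $f(y)\le2r'$ and $g_\alpha(y)\ge-r'$, so

$$f(y)-\sigma g_\alpha(y)\le3r'=(1-\sigma)r/2\le(1-\sigma)f(a,1+\tilde r).$$

This step is serious as well.

Repeat the construction indefinitely, starting from $r=1$. All the stepsizes are at most $1+2\kappa_0$, infinitely many exceed $1$, and $x^k\to(0,1)$. □

Condition (A2) is void in this example, because there are no null steps. The next result shows that even exact models do not restore the convergence of the iterates.

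**Proposition 4.2.** *Let $h\in\Phi\setminus\Phi_Q$ and $\mu,\nu>0$. There are a Lipschitz convex function on $\mathbb R^3$ which attains its minimum on $\mathbb R^3_+$, a starting point, and bounded stepsizes with $\sum\lambda_k=+\infty$, for which the exact scheme (1) gives $\|x^k\|\to+\infty$.*

**Proof.** Here we rescale so that $\nu=1$, and hence $\kappa_0\ge1$. For $i\ge1$ put

$$\varepsilon_i=2^{-i},\qquad A_i=(2i+6)(i+2),\qquad\tau_i=\frac{\varepsilon_i^2}{4i+8}.$$

Let $g_1=1$, and choose reciprocals of positive integers $g_2,g_3,\dots$ such that

$$g_{i+1}A_{i+1}\le\frac{g_i\varepsilon_i^3}{4\kappa_0}.\tag{23}$$

Put $b_i=\tau_{i+1}\varepsilon_{i+1}g_{i+1}/\kappa_0^2$ for $i\ge0$, and $x^0=(b_0,4,1)$.

**(i) The trajectory.** It consists of finite phases $i=1,2,\dots$. The steps of phase $i$ satisfy

$$\Psi(x^{k+1},x^k)=\lambda_kg_in_i,\qquad\lambda_k\le1,\qquad\sum_{k\text{ in phase }i}\lambda_kg_i=1,\tag{24}$$

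where

$$n_i=(2i+4,\,-\varepsilon_i,\,1)\ \text{ for even }i,\qquad n_i=(-\beta_i,\,-\varepsilon_i,\,\varepsilon_i^2)\ \text{ for odd }i.$$

We specify the first coordinate, the stepsizes and the numbers $\beta_i$. The other two coordinates are then determined by (24).

An even phase $i$ has $1/g_i$ steps with $\lambda_k=1$. Applying Lemma 2.1(c) backwards $1/g_i$ times, we find $a_i\in(0,b_i)$ from which these steps raise the first coordinate to exactly $b_i$.

An odd phase $i$ lowers the first coordinate from $b_{i-1}$ to $a_{i+1}$ in $N_i$ equal decrements. We take $N_i\ge\kappa_0/g_i$ so large that all successive ratios are at least $1/2$. With $\psi_k=|\psi(x_1^{k+1},x_1^k)|$, let $\beta_i$ be the sum of the $\psi_k$ over the phase, and let $\lambda_k=\psi_k/(\beta_ig_i)$. Lemma 2.1(a) gives $\lambda_k\le\kappa_0/(N_ig_i)\le1$ and $\beta_i\le\kappa_0b_{i-1}\le\tau_i\varepsilon_i/\kappa_0$.

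By Lemma 2.1(a), the points of the first $i$ phases lie in $(0,1/2]\times[3,4]\times[1,1+i]$. The successive ratios in the last two coordinates lie in $[1/2,2]$. So in a step $\Delta$ of phase $i$, the second coordinate decreases, the third increases, and

$$|\Delta_j|\ge\lambda_kg_i|(n_i)_j|/\kappa_0\qquad(j=2,3).$$

In particular, the third coordinate gains at least $1/\kappa_0$ in each even phase, and $\|x^k\|\to+\infty$.

The bounds on $b_i$ and $\beta_i$ also give $|\Delta_1|\le\tau_i(|\Delta_2|+|\Delta_3|)$ in phase $i$. As $\{\tau_i\}$ decreases, every step $\Delta$ of a phase $m\ge i$ satisfies

$$\langle n_i,\Delta\rangle\ge\frac{\varepsilon_i^2}2(|\Delta_2|+|\Delta_3|)\ge\frac{\varepsilon_i^2}4\|\Delta\|.\tag{25}$$

**(ii) The function.** Let $w_i$ be the initial point of phase $i$ and put $q_i=\langle n_i,w_{i+1}-w_i\rangle$. We have $\|n_i\|\le2i+6$, and any two points of the first $i$ phases are at distance at most $i+2$. With (25), this gives $\varepsilon_i^3/(2\kappa_0)\le q_i\le A_i$. Define

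$$V_i=\sum_{m\ge i}g_mq_m,\qquad P_i(x)=V_i+g_i\langle n_i,w_i-x\rangle=V_{i+1}+g_i\langle n_i,w_{i+1}-x\rangle,$$

and $f=\max\{0,\sup_iP_i\}$.

By (23), $V_{i+1}\le2g_{i+1}A_{i+1}\le g_i\varepsilon_i$. For $\bar x=(1,0,0)$, the bounds on the coordinates give

$$\langle n_i,w_{i+1}-\bar x\rangle\le\begin{cases}-(i+2)+(1+i)\le-\varepsilon_i&\text{for even }i,\\ \beta_i-3\varepsilon_i+\varepsilon_i^2(1+i)\le-\varepsilon_i&\text{for odd }i.\end{cases}$$

So $P_i(\bar x)\le0$ for all $i$. The gradients $-g_in_i$ are bounded, hence $f$ is finite and Lipschitz. It attains its minimum $0$ at $\bar x$.

**(iii) The trajectory is generated by (1).** The difference $P_i-P_{i+1}$ vanishes at $w_{i+1}$. By (23) and (25), it does not increase along the steps of the phases $m\ge i$. So at a point $x$ of phase $m$, endpoints included,

$$P_1(x)\le\dots\le P_m(x)\quad\text{and}\quad P_{m+1}(x)\le P_m(x).$$

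Also $P_m(x)\ge V_{m+1}>0$ by (25). For $i\ge m+2$, (23) gives

$$P_i(x)\le V_i+g_iA_i\le V_i+g_{i-1}q_{i-1}=V_{i-1}\le V_{m+1}.$$

Thus $f(x)=P_m(x)$ and $-g_mn_m\in\partial f(x)$. Hence (24) is the optimality condition for (1). □

Theorem 3.4 and Propositions 4.1 and 4.2 together give the announced characterization.

**Theorem 4.3.** *Let $h\in\Phi$, $\mu,\nu>0$ and $\sigma\in(0,1)$. The following statements are equivalent. In (b)–(d), the dimension, the finite convex function $f$, the starting point and the stepsizes with $\sum\lambda_k=+\infty$ are arbitrary.*

*(a) $h(t)=O(t^2)$ as $t\to+\infty$.*

*(b) Every run of the bundle algorithm under* (A1) *and* (A2) *with infinitely many serious steps satisfies $f(x^k)\to f^*$.*

*(c) If* (P) *has a solution and $\{\lambda_k\}$ is bounded, then in every such run $\{x^k\}$ converges to a solution.*

*(d) If* (P) *has a solution and $\{\lambda_k\}$ is bounded, the exact scheme (1) converges to a solution.*

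Both propositions use varying stepsizes. For the quartic kernel $h_4$ of Section 2, the exact scheme can stall with a constant stepsize.

**Example 4.4.** Let $h=h_4$, $\mu,\nu>0$ and $\lambda_k=1$. Write $x=(z,w)\in\mathbb R^2\times\mathbb R$. Put $g_k=\nu2^{-k-1}$, and let $v^k=(2,-1)$ for even $k$ and $v^k=(-1,2)$ for odd $k$. Starting with $w^0=2$, define the iterates by

$$\Psi(x^{k+1},x^k)=(v^k,-g_k).$$

By Lemma 2.1(a), $w^k\in[1,2]$ and $w^k-w^{k+1}\ge g_k/\kappa_0$.

We have $|\varphi'(t)|=O(1/t)$ on $(0,1]$ and $\varphi'(t)\ge4\mu(t-1)^3$ for $t\ge1$. So, as $a\to0^+$, the equation $\psi(b,a)=-1$ gives $b=O(a^2)$, while $\psi(b,a)=2$ gives $b=O(a^{2/3})$. Two consecutive steps therefore take a coordinate of $z$ from $a$ to $O(a^{4/3})$. Consequently, if $z^0>0$ is small enough, then $\|z^k\|\le g_k^2/(12\kappa_0)$ for all $k$.

Define affine functions $G_k$ of slope $g_k$ by

$$G_0(w)=g_0w,\qquad G_{k+1}(w)=G_k(w)-g_{k+1}\Big(w-\frac{w^{k+1}+w^{k+2}}2\Big).$$

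At $w^{k+1}$, the function $G_k$ exceeds all the others by at least $g_{k+1}^2/(2\kappa_0)\ge6\|z^{k+1}\|$. Since $\|v^k-v^l\|\le6$, the $k$-th term attains the supremum at $x^{k+1}$ in the finite convex function

$$f_0(z,w)=\sup_k\{G_k(w)-\langle v^k,z\rangle\}.$$

So $\{x^k\}$ is generated by (1) for $f_0$. It converges to a point $x^\infty=(0,0,w^\infty)$, and $f_0(x^k)$ decreases to $f_0(x^\infty)$.

The function $f=\max\{f_0,\,f_0(x^\infty)-1\}$ generates the same iterates. It attains its minimum at $x^\infty+(1,1,0)$, and the value at the limit $x^\infty$ exceeds this minimum by $1$.

We do not know which kernels outside $\Phi_Q$ give convergence when only constant stepsizes are allowed. Example 4.4 suggests that the answer depends on the balance between the growth of $h$ at infinity and its barrier at the origin. The proofs above also use $\nu>0$, and Theorem 4.3 makes no assertion for $\nu=0$.
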